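# Mean-Field Variational Inference from Small Random Initialization in Multi-Community Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze mean-field variational inference for the stochastic block model when the initialization carries no information about the communities. Existing convergence guarantees need either a warm start or exactly two communities. We show that a small random initialization and a logarithmic number of damped iterations suffice for any fixed number of communities. For general community sizes and generic assortative connection probabilities, the iteration finds an exact grouping of the true communities, under a signal condition one logarithmic factor above the exact recovery scale. An explicit condition ensures that this grouping is the true partition, even if the number of communities is overspecified. In the balanced planted partition model we obtain the minimax misclassification rate and a sharp threshold. The method succeeds with probability tending to one when its edge penalty is at least the midpoint of the two edge probabilities. Just below the midpoint, it merges communities with probability bounded away from zero.

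## 1 Introduction

Let $A$ be the adjacency matrix of a graph on $n$ vertices with $K$ hidden communities. We consider the mean-field objective
$$
\mathcal E(\Psi)=\frac\tau2\operatorname{tr}(\Psi^\top M\Psi)+\sum_{i=1}^n\operatorname{Ent}(\psi_i),\qquad M=A-\lambda(\mathbf 1\mathbf 1^\top-I), \tag{MF}
$$
and the iteration
$$
\Psi_t=S(H_t),\qquad H_{t+1}=(1-\eta_t)H_t+\eta_t\,\tau M\Psi_t. \tag{VI}
$$
Each row $\psi_i$ of $\Psi\in\mathbb R^{n\times k}$ is a distribution over $k$ labels, $\operatorname{Ent}$ is the Shannon entropy, and $S$ is the row-wise softmax. With $\eta_t=1$, (VI) is batch coordinate ascent variational inference. With $\eta_t<1$ it is the damped, or natural gradient, version.

Up to a constant, (MF) is the evidence lower bound of the *planted partition model*, with edge probability $p$ inside communities and $q<p$ across them, when $\tau$ and $\lambda$ equal
$$
\tau^*=\log\frac{p(1-q)}{q(1-p)},\qquad \lambda^*=\frac1{\tau^*}\log\frac{1-q}{1-p}. \tag{1.1}
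$$
We also allow other values, held fixed during the run.

The local behavior of (VI) is well understood. From a labeling that is already mostly correct, it reaches the minimax misclassification rate [ZZ20]. That labeling has to come from another clustering algorithm. Whether (VI) finds the communities by itself was studied in [MSWY18, SWM21] for two communities of equal size. To our knowledge, no guarantee from a data-independent initialization is known for any $K\ge3$.

**Our results.** We draw $H_0$ at random at a polynomially small scale, take $O(\log n)$ damped steps, and then set $\eta_t=1$. Theorems 4.1 and 4.3 show the following.

> From a small random initialization, (VI) keeps each community intact, and it merges communities only if each of them strictly prefers the merged label.

For planted partitions with $k\ge K$, no merger has this property once $\lambda\ge(p+q)/2$. This gives exact recovery for arbitrary community proportions, without knowledge of $K$. For balanced communities we obtain the minimax rate, and we show that the value $(p+q)/2$ cannot be lowered. In particular, the correctly specified objective (1.1) succeeds when $p/q\to1$, but fails with positive probability in sparse graphs with $p=2q$.

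**Analysis and challenges.** There are three obstacles.

(i) *One eigenvector is not enough.* Near the uniform point, (VI) is a power iteration. For $K=2$, the signs of its output already give the communities. For $K\ge3$, the assignment of labels is decided afterwards, by a nonlinear competition.

(ii) *Saddle points without fresh randomness.* The trajectory can pass within $n^{-c}$ of points where two communities share several labels. Almost-everywhere avoidance theorems do not bound the escape time. Moreover, the power iteration compresses the initial randomness toward a lower-dimensional set, about which those theorems say nothing.

(iii) *The noise is unstable too.* The linearization can have order $n$ unstable directions that come from the randomness of the graph. We reuse the same graph at every step, so these directions interact with the iterates.

## 2 Related work

Variational inference for block models goes back at least to [DPR08], and its global optimizer is studied in [BCCZ13]. The work [ZZ20] proves linear convergence of batch coordinate ascent to the minimax rate of [ZZ16] from a warm start. The last stage of our proof follows its argument. The recent work [LWY26] treats variational EM in general block models, starting from a spectral estimate.

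The works closest to ours are [MSWY18, SWM21]. For two equal communities and fixed parameters, they characterize initializations that lead to the truth. They also show that re-estimating $p$ and $q$ from a random start leads to an uninformative point, which is why we hold the parameters fixed. The work [YWS20] obtains guarantees from random starts for a richer variational family, again with two communities.

The reduction of message passing from a nearly uniform start to a power iteration appears in [CMV09], for belief propagation on 3-colorable graphs. In matrix factorization, [SS21, JCD22] show that a small initialization lets large eigenvalues outgrow the others. Proposition B.4 uses this principle, together with the device from [JCD22] of bounding error terms by geometrically growing sequences.

Saddle avoidance from almost every starting point is proved in [KPT09, LPP+19]. Volume arguments in the space of cumulative payoffs are used for learning in games in [CP19, FVL+20]. Monotone indefinite quadratic forms are a classical tool in hyperbolic dynamics [Woj01]. Proposition B.1 combines the last two ideas. Its new ingredient is a time-dependent resolvent, which absorbs the noise and confines the volume computation to a dimension independent of $n$.

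## 3 Intuitions and the noiseless setting

Suppose that community $r$ has proportion $\pi_r$, and that the edge probability between communities $r$ and $s$ is $\lambda+(D/n)W_{rs}$. Here $D$ is the signal strength and $W_{rr}>0$. Replace $M$ by its mean, give all vertices of a community the same row, and take $\eta_t=h/(\tau D)$ small. After centering the rows, (VI) reduces to the map
$$
\Phi(Y)=Y+h\bar W\big(S(Y)-1/k\big),\qquad \bar W=W\operatorname{diag}(\pi),\quad Y\in\mathbb R^{K\times k}, \tag{3.1}
$$
where $1/k$ is subtracted entrywise.

An *assignment* is a map $f:[K]\to[k]$. Its *gaps* are
$$
g_f(r,b)=\sum_{s:f(s)=f(r)}\pi_sW_{rs}-\sum_{s:f(s)=b}\pi_sW_{rs},\qquad b\ne f(r).
$$
We call $f$ *stable* if all its gaps are positive. When $S(Y)$ is close to the indicator matrix of $f$, the difference $Y_{r,f(r)}-Y_{rb}$ changes by about $hg_f(r,b)$ per step. Thus stable assignments attract, and assignments with a negative gap are eventually left. The difficulty is to rule out long stays at soft labelings.

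Consider the continuous-time version of (3.1). A tangent vector obeys $\dot\delta=\bar W\Sigma\delta$, where $\Sigma\succeq0$ is the Jacobian of the softmax. In the $\pi$-weighted inner product,
$$
\frac{d}{dt}\langle\delta,\bar W^{-1}\delta\rangle=2\langle\delta,\Sigma\delta\rangle\ge0.
$$
Take a disc of initial conditions along the positive eigenspace of $\bar W$. By this inequality it never folds, and it gains volume exponentially while some community has a soft label. But the iterates move at bounded speed, so only polynomial volume is available. Hence
$$
\textit{most trajectories spend only logarithmic time at soft labelings.} \tag{3.2}
$$
The main step of our proof establishes (3.2) on the random graph itself.

## 4 Main results and analysis

### 4.1 Main theorems

Fix $K,k\ge2$, a positive probability vector $\pi$, and an invertible symmetric matrix $W\in[-1,1]^{K\times K}$ with positive diagonal. Vertex $i$ belongs to community $z_i$. The community sizes satisfy $|n_r/n-\pi_r|\le n^{-1/3}$, as holds with high probability for i.i.d. memberships. Edges are independent with probabilities $B_{z_iz_j}$, where
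$$
B=\lambda\mathbf 1\mathbf 1^\top+\frac Dn W_n,\qquad W_n\to W,\qquad d:=\max\{n\max_{r,s}B_{rs},\ \log n\}.
$$
The numbers $\lambda$, $D>0$ and $\tau$ may depend on $n$. For the planted partition model we take
$$
D=n(p-q),\qquad W=I-\gamma\mathbf 1\mathbf 1^\top,\qquad \gamma=\lim\frac{\lambda-q}{p-q}.
$$

Fix $\alpha>1$ and $h\in(0,1/4]$. We run (VI) with any $\tau\ge d^{-1/2}$ and
$$
(H_0)_{ia}\overset{\text{iid}}\sim N(0,\rho^2),\quad \rho=n^{-\alpha},\qquad
\eta_t=\begin{cases}\eta:=h/(\tau D),&t<T_0,\\ 1,&t\ge T_0.\end{cases}
$$
Let $\operatorname{err}_t(f)$ be the fraction of vertices $i$ for which $f(z_i)$ is not the unique maximizer of row $i$ of $\Psi_t$. Set
$$
\operatorname{err}(f)=\sup_{t\ge T_0+2\log n}\operatorname{err}_t(f).
$$
Unless stated otherwise, positive constants $c,C$ depend only on $K,k,\pi,W,h,\alpha$, and $n$ is sufficiently large.

**Assumption 1.** No assignment has a gap equal to zero.

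**Assumption 2.** The graph is a planted partition with $K\ge3$, $\pi_r=1/K$ and $\gamma\in(1/K,1)$, and $k\ge K$.

The first theorem covers general proportions and connection probabilities.

**Theorem 4.1.** *Under Assumption 1 there is a constant $C$ with the following property. If $D^2\ge Cd\log^2n$ and $T_0\ge C\log n$, then with probability $1-O(1/n)$ some stable assignment $f$ has $\operatorname{err}(f)=0$.*

**Corollary 4.2.** *Suppose in addition that $k\ge K$, and that every set $\mathcal S$ of at least two communities contains an $r$ with $\sum_{s\in\mathcal S}\pi_sW_{rs}\le0$. Then $f$ is injective, so the communities and their number are recovered exactly. For a planted partition with any $\pi$, the conditions on $W$ hold for all but finitely many $\gamma\in[1/2,1)$.*

The second theorem removes the factor $\log^2 n$ in the balanced model, and it allows zero gaps. Let $I_{pq}=-2\log\big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\big)$.

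**Theorem 4.3.** *Under Assumption 2 there is a constant $C$ such that the following holds whenever $D^2/d\to\infty$ and $T_0\ge C\log n$.*

*(a) If $\gamma\ge1/2$, then with probability tending to one some injective $f$ has $\operatorname{err}(f)=o(1)$. If moreover $k=K$, $p\le1/2$, $p=O(q)$ and $\tau\ge\tau^*/2$, then with probability tending to one*
$$
\operatorname{err}(f)\le\exp\big(-(1-o(1))\,nI_{pq}/K\big).
$$

*(b) If $\gamma<1/2$, then with probability bounded away from zero some non-injective $f$ has $\operatorname{err}(f)=o(1)$.*

We add two remarks.

- *Optimality.* The rate in (a) is the minimax rate of [ZZ16]. It gives exact recovery whenever $\liminf nI_{pq}/(K\log n)>1$. For $np\ge\log n$ and $p\le 1/2$, the condition $D^2/d\to\infty$ is equivalent to $nI_{pq}\to\infty$, which every consistent method requires.
- *The correctly specified objective.* The number $\lambda^*$ is the mean of the density on $[q,p]$ proportional to $1/(x(1-x))$. If $p\le1/2$ and $p/q\to1$, it gives $\gamma=1/2$, and (a) applies. If $p=2q\to0$, it gives $\gamma=1/\log2-1\approx0.443$, and (b) applies for every $K\ge3$. Raising $\lambda$ to $(p+q)/2$ removes this failure at no cost in the exponent.

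### 4.2 Proof sketch

- *Step 1.* We prove (3.2) using the form $\langle\delta,(M/D-\theta_t)^{-1}\delta\rangle$. The shift $\theta_t$ lies just above the noise eigenvalues, so the form has only boundedly many positive directions. Increasing $\theta_t$ slowly keeps the form monotone for order $D/\sqrt d$ steps.
- *Step 2.* Under Assumption 1, leaving the neighborhood of an assignment raises the normalized objective by a constant. This can happen only boundedly often. With Step 1, it follows that a stable assignment is reached in $O(\log n)$ steps.
- *Step 2′.* Under Assumption 2, all signal directions grow at essentially the same rate. They reach constant size together, while the noise is still negligible. The iterates then follow a trajectory of (3.1) indexed by a Gaussian matrix. Two applications of the volume bound show that almost every such trajectory converges to a stable assignment, even when gaps can vanish.
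- *Step 3.* Near a stable assignment, the error contracts to that of one update started at the assignment itself.

## 5 Discussion

We have shown that mean-field inference in block models does not need a separate clustering algorithm to initialize it, and we have located the penalty below which it can merge balanced communities. Our results keep $K$ and $k$ fixed, use a damped initial phase, and do not update $\tau$ and $\lambda$. We do not know whether the factor $\log^2n$ in Theorem 4.1 can be removed. In unbalanced models some communities separate much later than others, and the noise has time to grow in between.

## Organization of Appendix

Appendix A sets up notation and derives the main results from five propositions. These are proved in Appendix B. Appendix C contains the auxiliary lemmas.

## A Proofs of the main theorems

### A.1 Notation

For probability weights $w_i>0$ on the row indices, write $\langle H,H'\rangle=\sum_iw_iH_i\cdot H_i'$. We use $\|\cdot\|$ for the corresponding norm and operator norm, and $|\cdot|$ for the Euclidean norm of a row. On the graph, $w_i=1/n$.

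The softmax ignores constants added to a row. We therefore center all rows and work in the space $\mathcal H$ of matrices with zero row sums. The Jacobian $\Sigma$ of $S$ acts on row $i$ by $\Sigma_i=\operatorname{diag}(\psi_i)-\psi_i\psi_i^\top$, and $0\preceq\Sigma\preceq I/2$.

Let $Z\in\{0,1\}^{n\times K}$ be the membership matrix, and put
$$
N=M/D,\qquad \bar N=ZW_nZ^\top/n,\qquad E=N-\bar N,\qquad E_0=(A-\mathbb EA)/D.
$$
By [LR15, Theorem 5.2], a graph with independent edges of probability at most $d/n$, where $d\ge\log n$, satisfies $\|A-\mathbb EA\|\le C\sqrt d$ with probability at least $1-1/n$. The matrix $E-E_0$ is diagonal with entries $O(1/n)$, and $D=O(n)$. So we may work on the event
$$
\|E\|,\ \|E_0\|\le\varepsilon:=C\sqrt d/D.
$$
We take this $C\ge1$, so that $\eta\le\varepsilon$. In both theorems $\varepsilon\to0$. For $t<T_0$ the iteration is
$$
H_{t+1}=\Phi_n(H_t):=(1-\eta)H_t+hN\big(S(H_t)-1/k\big). \tag{A.1}
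$$

More generally, a *system* is an iteration (A.1) on a weighted index set divided into $K$ blocks, such that for some $c_0\in(0,1]$ and $0<\varepsilon\le c_0/8$:

- $N$ is self-adjoint, $\|N\|\le2$, and $0\le\eta\le\varepsilon$;
- $\|N-\bar N\|\le\varepsilon$, where $(\bar Ny)_i=\sum_jW'_{z_iz_j}w_jy_j$ for a symmetric $W'$ with $W'_{rr}\ge c_0$;
- $N$ has $\kappa\in[1,K]$ eigenvalues that are at least $c_0$, and the others are at most $\varepsilon$.

Let $P$ be the projector onto the top $\kappa$ eigenvectors, acting on columns. Its range in $\mathcal H$ has dimension $\nu=\kappa(k-1)$. Since $W$ is invertible, Weyl's inequality shows that the graph iteration is a system with $c_0$ independent of $n$. The noiseless map (3.1), with weights $\pi$ and $\eta=0$, is a system for every sufficiently small $\varepsilon$.

The *total softness* of a trajectory is
$$
L_T=\sum_{t<T}\big(1-\|\Psi_t\|^2\big).
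$$
The *margins* of $H$ with respect to $f$ are $\partial_fH(i,b)=H_{i,f(z_i)}-H_{ib}$ for $b\ne f(z_i)$. They satisfy $\|\partial_fH\|\le C\|H\|$. For $Y\in\mathbb R^{K\times k}$, let $\operatorname{depth}_f(Y)$ be its smallest margin. Finally, $V_f$ is the matrix with rows $e_{f(z_i)}$.

### A.2 Proof of Theorem 4.1 and Corollary 4.2

Let $m_0$ be the constant of Proposition B.5. By Proposition B.2, with probability $1-O(1/n)$ the hypothesis of Proposition B.5 holds for some stable $f$.

By Bernstein's inequality, with probability $1-O(1/n)$ all entries of $E_0Z$ are $O(\sqrt{d\log n}/D)=o(1)$. Then every margin of $NV_f$ is within $o(1)$ of a gap of $f$. The quantity $\ell^*$ in Proposition B.5 is therefore at most $ke^{-c\tau D}$. Since $\tau D\ge D/\sqrt d\ge\sqrt C\log n$, a large $C$ gives $\operatorname{err}(f)\le4\ell^*<1/n$. Hence $\operatorname{err}(f)=0$.

For the corollary, a non-injective $f$ leaves some label $b$ unused, because $k\ge K$. Let $\mathcal S$ be the set of communities with a given shared label. The hypothesis gives $r\in\mathcal S$ with $g_f(r,b)\le0$, so $f$ is not stable.

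In a planted partition with $\gamma\ge1/2$, the smallest community $r\in\mathcal S$ satisfies
$$
\sum_{s\in\mathcal S}\pi_sW_{rs}=\pi_r-\gamma\sum_{s\in\mathcal S}\pi_s\le0.
$$
Each gap is an affine function of $\gamma$ with constant term $\pi_r>0$, so it vanishes for at most one $\gamma$. Also, $W$ is invertible unless $\gamma=1/K$. ∎

### A.3 Proof of Theorem 4.3

Here $\bar W$ has eigenvalue $1/K$ on $\mathbf 1^\perp$ and eigenvalue $1/K-\gamma<0$ on $\mathbf 1$. So Proposition B.3 applies. With its notation, the sets
$$
\mathcal O_j(f)=\{G\in\mathcal U:\operatorname{depth}_f\Xi(\Lambda^jG)>m_0\}
$$
are open.

It suffices to bound the probabilities over $H_0$ along an arbitrary sequence of graphs satisfying Lemma C.3. Passing to subsequences, we may assume that the matrix $G_n$ of Proposition B.4 converges in law to a nondegenerate Gaussian $G$ on $\mathcal U$. Fix $j$ and a set $\mathcal F$ of stable assignments. By Proposition B.4 and the portmanteau theorem, the hypothesis of Proposition B.5 holds for some $f\in\mathcal F$ with probability at least
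$$
\mathbb P\Big(G\in\bigcup_{f\in\mathcal F}\mathcal O_j(f)\Big)-o(1). \tag{A.2}
$$

**Part (a).** Let $\mathcal F$ contain all stable assignments. They are injective, as shown in Section A.2. By Proposition B.3, the probability in (A.2) tends to one as $j\to\infty$. Proposition B.5 then gives $\operatorname{err}(f)=o(1)$ and $\operatorname{err}(f)\le4\ell^*$.

Now impose the additional conditions. Since $k=K$, the quantity $\ell^*$ is the same for every bijection $f$. For $z_i=r$ and $b=f(s)$,
$$
D\,\partial_f(NV_f)(i,b)=\sum_{j\ne i:\,z_j=r}(A_{ij}-\lambda)-\sum_{j:\,z_j=s}(A_{ij}-\lambda)=:U_{is}.
$$
By independence, $\mathbb Ee^{-\tau^*U_{is}/2}=\exp((n_r-1)\varphi_1+n_s\varphi_2)$, where
$$
\varphi_1=\log(1-p+pe^{-\tau^*/2})+\tau^*\lambda/2,\qquad \varphi_2=\log(1-q+qe^{\tau^*/2})-\tau^*\lambda/2.
$$
Direct calculation gives $\varphi_1+\varphi_2=-I_{pq}$. By Jensen's inequality, both terms are at least $-\tau^*(p-q)/2$. Moreover,
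$$
\tau^*(p-q)\le2(p-q)^2/q,\qquad I_{pq}\ge(p-q)^2/(4p).
$$
So $\varphi_1$, $\varphi_2$ and $\tau^*(p-q)$ are all $O(I_{pq})$, and $nI_{pq}\to\infty$. Using $\min\{1,e^{-\tau x}\}\le e^{-\tau^*x/2}$, we obtain
$$
\mathbb E\ell^*\le K\,e^{\tau^*D\xi}\,e^{-(1-o(1))nI_{pq}/K}=e^{-(1-o(1))nI_{pq}/K},
$$
where $\xi=o(1)$ is from Proposition B.5. Markov's inequality finishes the proof.

**Part (b).** The subspace $\{Y_1=Y_2\}$ is invariant under (3.1). On it, (3.1) is a noiseless map with $K-1$ communities. The first has proportion $2/K$ and diagonal entry $1/2-\gamma>0$, and the other entries of $W$ are unchanged. Its operator is the restriction of $\bar W$, with eigenvalues $1/K$, of multiplicity $K-2\ge1$, and $1/K-\gamma<0$.

Proposition B.3 applies to this smaller map, whose function $\Xi$ is the restriction of the original one. It yields a point $G$ and a stable assignment whose depth tends to infinity along $\Xi(\Lambda^tG)$. This assignment lifts to an $f$ with $f(1)=f(2)$ and the same gaps. So $f$ is stable, and $\mathcal O_j(f)$ is nonempty for some $j$. A nonempty open set has positive Gaussian measure. Now apply (A.2) with $\mathcal F=\{f\}$, followed by Proposition B.5. ∎

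## B Intermediate steps for proving the main theorems

We begin with the quantitative form of (3.2).

**Proposition B.1 (Volume bound).** *Consider a system, and let $Q_0(\delta)=\langle\delta,(N-2\varepsilon)^{-1}\delta\rangle$. Let $x\mapsto H_0(x)\in\mathcal H$ be a $C^1$ map on an open subset of $\mathbb R^\nu$ such that, for some $\sigma>0$,*
$$
Q_0\big(H_0(x)-H_0(x')\big)\ge\sigma^2|x-x'|^2\quad\text{for all }x,x'.
$$
*Then for all $T\le1/(8\varepsilon)$, $y\in\mathcal H$, $\varrho>0$ and $L\ge0$,*
$$
\operatorname{Leb}\{x:\ \|H_T(x)-y\|\le\varrho,\ L_T(x)\ge L\}\le C(\varrho/\sigma)^\nu e^{-cL}.
$$
*The constants depend only on $c_0,h,K,k$.*

*Proof.* For $t\le T$, put
$$
\theta_t=2\varepsilon+16\varepsilon^2t\in[2\varepsilon,4\varepsilon],\qquad R_t=(N-\theta_t)^{-1},\qquad Q_t(\delta)=\langle\delta,R_t\delta\rangle.
$$
The form $Q_t$ has exactly $\nu$ positive directions on $\mathcal H$, and
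$$
Q_t(\delta)\le(2/c_0)\|P\delta\|^2. \tag{B.1}
$$

**Monotonicity.** Let $0\preceq\Sigma\preceq I/2$ and $\delta^+=(1-\eta)\delta+hN\Sigma\delta$. We claim that
$$
Q_{t+1}(\delta^+)\ge(1-\eta)^2\big(Q_t(\delta)+h\langle\delta,\Sigma\delta\rangle\big). \tag{B.2}
$$
Write $R=R_{t+1}$ and $\theta=\theta_{t+1}$. For every eigenvalue $\mu$ of $N$, the numbers $\mu-\theta_t$ and $\mu-\theta$ have the same sign, and $|\mu-\theta_t|\le2|\mu-\theta|$. The resolvent identity therefore gives
$$
Q_{t+1}(\delta)\ge Q_t(\delta)+8\varepsilon^2\|R\delta\|^2. \tag{B.3}
$$
Let $h'=h/(1-\eta)\in[h,1/2]$ and $v=\Sigma\delta$, so that $\|v\|^2\le\frac12\langle v,\delta\rangle$. Since $NR=I+\theta R$,
$$
Q_{t+1}(\delta+h'Nv)=Q_{t+1}(\delta)+2h'\langle v,\delta\rangle+2h'\theta\langle v,R\delta\rangle+h'^2\langle v,N^2Rv\rangle.
$$
The eigenvalues $\mu^2/(\mu-\theta)$ of $N^2R$ are at least $-2$. So the last term is at least $-\frac{h'}2\langle v,\delta\rangle$. The third term is at least
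$$
-h'\|v\|^2-h'\theta^2\|R\delta\|^2\ge-\tfrac{h'}2\langle v,\delta\rangle-8\varepsilon^2\|R\delta\|^2.
$$
Combining these bounds with (B.3) proves (B.2).

The difference of two trajectories evolves like $\delta$, with $\Sigma$ an average of softmax Jacobians. By (B.2) and (B.1), the map $x\mapsto PH_T(x)$ is injective.

**Expansion.** Let $\Gamma_t$ be the $\nu\times\nu$ matrix of the form $Q_t$ pulled back by the derivative of $x\mapsto H_t(x)$. Then $\Gamma_0\succeq\sigma^2I$, and every $\Gamma_t$ is positive definite by (B.2). So the image $\mathcal T$ of this derivative is a positive subspace of $Q_t$ of maximal dimension.

Take any $\phi\in\mathcal H$. Decompose $(N-\theta_t)\phi=\delta+\delta'$, with $\delta\in\mathcal T$ and $\delta'$ orthogonal to $\mathcal T$ for $Q_t$. Maximality gives $Q_t(\delta')\le0$, and hence
$$
\langle\phi,\delta\rangle=Q_t(\delta)\ge Q_t(\delta+\delta')=\langle\phi,(N-\theta_t)\phi\rangle.
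$$
It follows that
$$
\max_{0\ne\delta\in\mathcal T}\frac{\langle\phi,\delta\rangle^2}{Q_t(\delta)}\ge\langle\phi,(N-\theta_t)\phi\rangle. \tag{B.4}
$$

Now let $\Sigma$ be the softmax Jacobian at $H_t$. Since $\sum_iw_i\operatorname{tr}\Sigma_i=1-\|\Psi_t\|^2$, there are a block $r$ and a unit vector $e\perp\mathbf 1$ with
$$
a:=\sum_{i:z_i=r}w_i\,e^\top\Sigma_ie\ge\frac{1-\|\Psi_t\|^2}{Kk}>0.
$$
Let $u$ have row $e$ on block $r$ and zero rows elsewhere, and take $\phi=\Sigma u$. Then
$$
\langle\phi,\delta\rangle^2\le a\langle\delta,\Sigma\delta\rangle,\qquad \|\phi\|^2\le a/2,\qquad \langle\phi,\bar N\phi\rangle=W'_{rr}\Big|\sum_{i:z_i=r}w_i\Sigma_ie\Big|^2\ge c_0a^2.
$$
By (B.4), some $\delta\in\mathcal T$ has $\langle\delta,\Sigma\delta\rangle/Q_t(\delta)\ge(c_0a-3\varepsilon)_+$. Together with (B.2), this gives
$$
\det\Gamma_{t+1}\ge(1-\eta)^{2\nu}\big(1+h(c_0a-3\varepsilon)_+\big)\det\Gamma_t.
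$$
Since $\eta T\le\varepsilon T\le1/8$, we obtain $\det\Gamma_T\ge c\,\sigma^{2\nu}e^{2cL_T}$.

By (B.1), the injective map $x\mapsto PH_T(x)$ has Jacobian determinant at least $c\,\sigma^\nu e^{cL_T}$ in absolute value. It sends the set in the statement into a $\nu$-dimensional ball of radius $\varrho$. The change of variables formula completes the proof. ∎

Under Assumption 1, the volume bound forces the iterates to reach a stable assignment quickly.

**Proposition B.2.** *Suppose Assumption 1 holds, and fix $m_0$. There is a constant $C$, also depending on $m_0$, such that the following holds with probability $1-O(1/n)$ if $D^2\ge Cd\log^2n$ and $T_0\ge C\log n$. There are $t\le T_0$, a stable $f$, and a matrix $Y$ with $\|H_t-ZY\|\le1$ and $\operatorname{depth}_f(Y)\ge m_0$.*

*Proof.* Let $T\le\min\{n,T_0,1/(8\varepsilon)\}$ be chosen below. With probability $1-e^{-cn}$ we have $\|H_0\|\le2\sqrt k\rho$, and then $\|H_t\|\le1+t$ for $t\le T$.

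Condition on the graph and on $(I-P)H_0$. In an orthonormal basis, $PH_0$ has coordinates $\rho x/\sqrt n$, where $x$ is standard Gaussian in $\mathbb R^\nu$. Apply Proposition B.1 with $\sigma=\rho/\sqrt{2n}$, $y=0$ and $\varrho=1+n$. With probability $1-O(1/n)$,
$$
L_T\le C_1\log n, \tag{B.5}
$$
where $C_1$ does not depend on $T$.

Let $Y_t$ consist of the community averages of $H_t$, and let $X_t=S(Y_t)$. Put
$$
\zeta=\|H_0\|+\varepsilon(T+1)+\max_{r,s}|(W_n-W)_{rs}|+n^{-1/3}.
$$
The range of $\bar N$ consists of vectors that are constant on communities. Hence, for $t\le T$,
$$
\|H_t-ZY_t\|\le\zeta,\qquad\|\Psi_t-ZX_t\|\le\zeta,
$$
and $Y_{t+1}=\Phi(Y_t)+O(\zeta)$ for $t<T$. We assume that $\zeta$ is below a small constant, and verify this at the end.

Each margin of $Y_t$ changes by at most $2h+O(\zeta)\le1$ per step. Let $g_0>0$ be the smallest absolute value of a gap. Choose a constant $m_1\ge\max\{m_0,1\}$ with the following property: whenever $\operatorname{depth}_f(Y_t)\ge m_1$, the next increment of each margin $(r,b)$ is within $hg_0/2$ of $hg_f(r,b)$.

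Call a time $t<T$ *deep* for $f$ if $\operatorname{depth}_f(Y_t)\ge m_1+1$. A time is deep for at most one $f$. A *run* is a maximal interval of times that are deep for the same $f$. We make three observations.

1. *At most $C\log n$ times are not deep.* At such a time, some row of $X_t$ has two entries that are at least $e^{-m_1-1}/k$. So $1-\|\Psi_t\|^2\ge c$, and (B.5) applies.

2. *There are at most $C$ runs.* Suppose a run for $f$ ends at time $t-1$, with $t<T$. Then some margin $(r,b)$ of $Y_t$ lies in $[m_1,m_1+1)$, and all margins are positive. The entries $(r,f(r))$ and $(r,b)$ of $X_t$ are both at least $e^{-m_1-1}/k$. Their log-ratio changes by at least $hg_0/2$ in the next step, so $\|\Psi_{t+1}-\Psi_t\|\ge c$. By Lemma C.1, this happens at most $C$ times.

3. *If $f$ is not stable, a run for $f$ starting at time $t$ has length at most $C(t+1)$.* By Assumption 1, some gap is at most $-g_0$. The corresponding margin starts at a value at most $t+1$. During the run it stays positive and decreases by at least $hg_0/2$ per step.

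If no run belongs to a stable assignment, induction over the boundedly many runs gives $T\le C_2\log n$. The constant $C_2$ does not depend on $T$.

Take $T=\lceil2C_2\log n\rceil$. If the constant in the statement is large enough, then $T\le T_0$ and $\varepsilon(T+1)$ is as small as required. So some run belongs to a stable $f$, and we take $Y=Y_t$ for a time $t$ in that run. ∎

Next we describe the noiseless trajectories that leave the uniform point. Assumption 1 is not needed here.

**Proposition B.3.** *Consider (3.1), and suppose that all positive eigenvalues of $\bar W$ equal $\mu$. Let $\mathcal U\subset\mathcal H$ be the range of $P$, and let $\Lambda=1+h\mu/k$. Then*
$$
\Xi(G)=\lim_{j\to\infty}\Phi^j(\Lambda^{-j}G)
$$
*defines a smooth map on $\mathcal U$, with $\Xi(G)=G+O(\|G\|^2)$ near zero and $\Phi(\Xi(G))=\Xi(\Lambda G)$. For almost every $G\in\mathcal U$, there is a stable $f$ with $\operatorname{depth}_f\Xi(\Lambda^tG)\to\infty$.*

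*Proof.* **Construction.** This is Poincaré's classical construction. The map $\Phi$ is holomorphic near zero. Its derivative at zero has norm $\Lambda$ and equals $\Lambda I$ on $\mathcal U$. On a small complex ball of radius $\varrho$, the map is $\Lambda(1+C\varrho)$-Lipschitz.

For small complex $G$, induction gives $\|\Phi^i(\Lambda^{-j}G)\|\le2\Lambda^{i-j}\|G\|$ for $i\le j$. The points $\Phi(\Lambda^{-j-1}G)$ and $\Lambda^{-j}G$ are within $C\Lambda^{-2j}\|G\|^2$ of each other. Their images under $\Phi^j$ are therefore within $C\Lambda^{-j}\|G\|^2$. So the limit exists near zero, is holomorphic there, and has the stated expansion. The identity $\Xi(\Lambda G)=\Phi(\Xi(G))$ extends it to all real $G$.

By this identity, it suffices to prove the last claim on a small ball $\mathcal B\subset\mathcal U$ around zero. Write $Y_t=\Xi(\Lambda^tG)$ and $X_t=S(Y_t)$.

**Convergence of $X_t$.** Let $F(X)=\frac12\langle X,\bar WX\rangle$. For row $r$, let $\bar g_r$ and $v_r$ be the mean and variance of $a\mapsto(\bar WX)_{ra}$ under the distribution $x_r$. Write $X=U\circ U$ with $U\ge0$ entrywise, and define the polynomial
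$$
\tilde F(U)=F(U\circ U)-\sum_r\pi_r\bar g_r\,(|U_r|^2-1),\qquad \bar g_r=x_r\cdot(\bar WX)_r.
$$
When the rows of $U$ are unit vectors, $\tilde F=F$, and its partial derivatives are $2\pi_rU_{ra}((\bar WX)_{ra}-\bar g_r)$. Thus $|\nabla\tilde F|^2=4\sum_r\pi_r^2v_r$.

For one step of (3.1),
$$
\operatorname{KL}(x_r\|x_r^+)=\log\sum_ax_{ra}e^{h((\bar WX)_{ra}-\bar g_r)}\ge cv_r,
$$
because the exponents are bounded and have mean zero. The Hellinger inequality gives $\operatorname{KL}(x_r\|x_r^+)\ge|U_r^+-U_r|^2$. By Lemma C.1,
$$
\tilde F(U^+)-\tilde F(U)\ge c\big(|\nabla\tilde F(U)|^2+|U^+-U|^2\big).
$$
Lemma C.2 now shows that $X_t$ converges for every $G$.

**The limit is an assignment.** The operator $\bar W$ is invertible, and $\Xi'(0)$ is the identity on $\mathcal U$. So, for $\mathcal B$ small, $\Xi|_{\mathcal B}$ satisfies the hypothesis of Proposition B.1 with a constant $\sigma$, uniformly over small $\varepsilon$. Letting $\varepsilon$ decrease, we may use that proposition for every $T$.

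Since $\|Y_T\|\le C(1+T)$, we get $\operatorname{Leb}\{G\in\mathcal B:L_T\ge\sqrt T\}\to0$. If $\lim X_t$ is not of the form $V_f$, then $L_T$ grows linearly. By Fatou's lemma, this happens only on a null set.

**The assignment is stable.** Fix $f$ and $t_0$. Let $\mathcal G$ be the set of $G\in\mathcal B$ such that $X_t\to V_f$ and $(X_t)_{r,f(r)}\ge1/2$ for all $r$ and all $t\ge t_0$. Countably many such sets cover almost all of $\mathcal B$.

On $\mathcal G$ we have $\|X_t-V_f\|\le2(1-\|X_t\|^2)$ for $t\ge t_0$. Summing (3.1) gives
$$
\|Y_T-y_T\|\le C(1+t_0+L_T),\qquad y_T:=Th\bar W(V_f-1/k). \tag{B.6}
$$
Apply Proposition B.1 again, now with center $y_T$. For each integer $j\ge0$,
$$
\operatorname{Leb}\{G\in\mathcal G:\ j\le L_T<j+1\}\le C(2+t_0+j)^\nu e^{-cj}.
$$
The right side is summable in $j$ and does not depend on $T$. Since $L_T$ is nondecreasing, $\sup_TL_T<\infty$ almost everywhere on $\mathcal G$.

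For such $G$, (B.6) shows that margin $(r,b)$ of $Y_T$ equals $Thg_f(r,b)+O(1)$. All margins tend to infinity, because $X_T\to V_f$. Hence all gaps of $f$ are positive. ∎

In the balanced model, the iterates on the graph follow one of these trajectories.

**Proposition B.4.** *Under the hypotheses of Theorem 4.3, fix a sequence of graphs satisfying Lemma C.3. There are times $T_1\le C\log n$ and centered Gaussian matrices $G_n\in\mathcal U$, with covariance $a_n^2(I+o(1))$ for some $a_n\in[1,2]$, such that for each fixed $j\ge0$,*
$$
\|H_{T_1+j}-Z\,\Xi(\Lambda^jG_n)\|\to0\quad\text{in probability.}
$$

*Proof.* We use the eigenpairs $(\mu_l,u_l)$ and the function $\omega$ of Lemma C.3. The linearization of $\Phi_n$ at zero is $\mathcal L=(1-\eta)I+(h/k)N$. Its norm is $\Lambda_n=1-\eta+h\mu_1/k$, which tends to $\Lambda>1$. On the range of $I-P$, its norm is at most $1+\varepsilon$.

**A Lipschitz bound.** We first show that
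$$
\|\Phi_n'(H)\|\le\Lambda_n\big(1+C\omega(\|H\|)\big). \tag{B.7}
$$
Write $\Phi_n'(H)=\mathcal L+hN\Theta$, where $\Theta=\Sigma-I/k$ on $\mathcal H$. Row by row, $\|\Theta_i\|\le C\min\{1,|H_i|\}$. By Lemma C.3(ii), $\Theta P$ and $\Theta\bar N$ have norm $O(\omega(\|H\|))$, and so do their adjoints. Since $P$ commutes with $N$,
$$
\Phi_n'(H)=\mathcal L+h(I-P)E\Theta(I-P)+O(\omega(\|H\|)).
$$
The first two terms form a block-diagonal operator. Its blocks have norms $\Lambda_n$ and at most $1+C\varepsilon<\Lambda_n$. This proves (B.7).

**The linear trajectory.** Let $\sigma_t=\rho\Lambda_n^t/\sqrt n$. Let $T_1$ be the first time with $\sigma_t\ge1$, and put $a_n=\sigma_{T_1}$. We have $PH_0=\sigma_0\sum_lu_lx_l^\top$, where the $x_l$ are independent standard Gaussians in $\mathbf 1^\perp\subset\mathbb R^k$.

Define $G_n$ by letting $ZG_n$ be the orthogonal projection of $a_n\sum_lu_lx_l^\top$ onto $Z\mathcal U$. By Lemma C.3, $G_n$ has the stated covariance, and the projection changes this matrix by $o(1)$ in probability.

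We may restrict to the event that $\|H_0\|\le2\sqrt k\rho$ and that all $|x_l|$ are below a large fixed bound. From now on, constants may depend on this bound and on $j$. By Lemma C.3(i), for $t\le T_1+j$,
$$
P\mathcal L^tH_0=\sigma_t\sum_l\big(1+O(1/\log n)\big)u_lx_l^\top,\qquad \|(I-P)\mathcal L^tH_0\|\le\bar\rho:=\rho\,n^{o(1)}.
$$

**Comparison.** Fix a large integer $J$, and define
$$
\hat H_t=\begin{cases}\mathcal L^tH_0,&t<T_1-J,\\ Z\,\Xi(\Lambda^{t-T_1}G_n),&T_1-J\le t\le T_1+j.\end{cases}
$$
For large $n$ we have $\|\hat H_t\|\le C\sigma_t+\bar\rho$, with $C$ independent of $J$. We bound the defects $\delta_t=\|\Phi_n(\hat H_t)-\hat H_{t+1}\|$.

For $y\perp\mathbf 1$ we have $|S(y)-1/k-y/k|\le C\min\{|y|,|y|^2\}$. Split $\mathcal L^tH_0$ into its two projections. Apply Lemma C.3(ii) to the first, and the bound $\max_i|H_i|\le\sqrt n\|H\|$ to the second. For $t<T_1-J-1$ this gives
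$$
\delta_t\le C\sigma_t\,\omega(C\sigma_t)+C\sqrt n\,\bar\rho^2.
$$
At $t=T_1-J-1$, the change of definition adds $C\Lambda^{-2J}+o(1)$. Each later defect is $o(1)$, because $\Phi_n(ZY)=Z\Phi(Y)+o(1)$ for bounded $Y$.

We have $\omega(C\sigma_{T_1-i})\le C/i^2$ for $i\ge1$, and $\sqrt n\bar\rho^2/\sigma_0=n^{1-\alpha+o(1)}\to0$. Therefore
$$
\sum_{t<T_1+j}\frac{\delta_t}{\sigma_{t+1}}\le\frac CJ+o(1),\qquad \sum_{t<T_1+j}\omega(C\sigma_t+\bar\rho)\le C.
$$

Let $e_t=\|H_t-\hat H_t\|/\sigma_t$, so that $e_0=0$. As long as $e_t\le1$, (B.7) gives
$$
e_{t+1}\le\big(1+C\omega(C\sigma_t+\bar\rho)\big)e_t+\delta_t/\sigma_{t+1}.
$$
By induction, $e_t\le C/J+o(1)<1$ for all $t\le T_1+j$. Let $n\to\infty$ and then $J\to\infty$. ∎

It remains to treat the iterates after they come close to a stable assignment.

**Proposition B.5 (Local convergence).** *Suppose $\varepsilon\to0$. There are a constant $m_0$ and a deterministic sequence $\xi=o(1)$ with the following property. Suppose that for some $t_0\le T_0$, some stable $f$ and some $Y$,*
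$$
\|H_{t_0}-ZY\|\le1,\qquad\operatorname{depth}_f(Y)\ge m_0.
$$
*Then $\operatorname{err}(f)\le\min\{\xi,4\ell^*\}$, where*
$$
\ell^*=\frac1n\sum_i\sum_{b\ne f(z_i)}\min\Big\{1,\ \exp\big(-\tau D\,[\partial_f(NV_f)(i,b)-2\xi]\big)\Big\}.
$$

*Proof.* Write $V=V_f$ and $\beta=\tau D$, so that $\beta\to\infty$. Let $4\Delta$ be the smallest gap of any stable assignment. Define
$$
\ell_t=\frac1n\sum_i\sum_{b\ne f(z_i)}\min\{1,e^{-\partial_fH_t(i,b)}\}.
$$
Then $\operatorname{err}_t(f)\le\ell_t$. The average $\ell_1$ norm of the rows of $\Psi_t-V$ is at most $2\ell_t$, and so
$$
\|\Psi_t-V\|^2\le2\ell_t,\qquad \max_{i,b}\big|\partial_f(\bar N(\Psi_t-V))(i,b)\big|\le4\ell_t. \tag{B.8}
$$

**The error stays small.** Set $\beta_{t_0}=m_0/(2\Delta)$ and $\beta_{t+1}=(1-\eta_t)\beta_t+\eta_t\beta$. For large $n$ this sequence is nondecreasing. The normalized margins $x_t=\partial_fH_t/\beta_t$ satisfy
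$$
x_{t+1}=(1-v_t)x_t+v_t\,\partial_f(N\Psi_t),\qquad v_t=\eta_t\beta/\beta_{t+1}\in[0,1].
$$
Let $\phi_t=\|(2\Delta-x_t)_+\|$. Then $\phi_{t_0}\le C/m_0$, and Markov's inequality gives
$$
\ell_t\le\phi_t^2/\Delta^2+ke^{-\beta_t\Delta}. \tag{B.9}
$$
All margins of $\bar NV$ are at least $3\Delta$. If $\ell_t\le\Delta/4$, then (B.8) shows that all margins of $\bar N\Psi_t$ are at least $2\Delta$. Since $\|E\Psi_t\|\le\varepsilon$, convexity gives
$$
\phi_{t+1}\le(1-v_t)\phi_t+Cv_t\varepsilon.
$$
For large $m_0$, induction with (B.9) yields $\phi_t\le C/m_0$ and $\ell_t\le\Delta/4$ for all $t\ge t_0$.

For $t\ge T_0$ we have $v_t=1$. Hence $\ell_t\le C\varepsilon^2+ke^{-\beta\Delta}$ for $t>T_0$. Set
$$
\xi=\sqrt\varepsilon+4\big(C\varepsilon^2+ke^{-\beta\Delta}\big).
$$

**The error contracts.** For $t>T_0$,
$$
\partial_fH_{t+1}=\beta\big[\partial_f(NV)+\partial_f(\bar N(\Psi_t-V))+\partial_f(E(\Psi_t-V))\big].
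$$
By (B.8), the second term in the bracket is at most $\xi$ in absolute value. The third exceeds $\xi$ in absolute value for at most $Cn\varepsilon^2\ell_t/\xi^2\le Cn\varepsilon\ell_t$ pairs $(i,b)$. Therefore
$$
\ell_{t+1}\le\ell^*+C\varepsilon\ell_t.
$$
For $t\ge T_0+2\log n$, this gives $\operatorname{err}_t(f)\le2\ell^*+n^{-2}$. Since $\operatorname{err}_t(f)$ is a multiple of $1/n$, it is at most $4\ell^*$. ∎

## C Auxiliary lemmas

**Lemma C.1 (Ascent).** *In any system, the function $F(\Psi)=\frac12\langle\Psi,N\Psi\rangle+\frac\eta h\sum_iw_i\operatorname{Ent}(\psi_i)$ satisfies*
$$
F(\Psi_{t+1})-F(\Psi_t)\ge\sum_iw_i\operatorname{KL}(\psi_{t,i}\|\psi_{t+1,i})\ge\|\Psi_{t+1}-\Psi_t\|^2.
$$
*In particular, $\sum_t\|\Psi_{t+1}-\Psi_t\|^2\le C$ along (A.1).*

*Proof.* Let $\delta=\Psi_{t+1}-\Psi_t$. Let $\mathcal K$ be the average divergence in the statement, and let $\mathcal K'$ be the one with the arguments reversed. The rows of $\delta$ sum to zero, so $|\delta_i|^2\le\frac12|\delta_i|_1^2$. Pinsker's inequality then gives $\|\delta\|^2\le\mathcal K$.

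The average entropy changes by $-\langle H_t,\delta\rangle-\mathcal K'$, and $\langle H_{t+1}-H_t,\delta\rangle=\mathcal K+\mathcal K'$. By (A.1),
$$
F(\Psi_{t+1})-F(\Psi_t)=\frac{\mathcal K+(1-\eta)\mathcal K'}h+\frac12\langle\delta,N\delta\rangle\ge4\mathcal K-\|\delta\|^2\ge\mathcal K.
$$
The last claim follows because $F$ is bounded. ∎

**Lemma C.2 ([AMA05, Theorem 3.2]).** *Let $\tilde F$ be real analytic on a Euclidean space, and let $(U_t)$ be a bounded sequence. Suppose that*
$$
\tilde F(U_{t+1})-\tilde F(U_t)\ge c\,|\nabla\tilde F(U_t)|\,|U_{t+1}-U_t|
$$
*for some $c>0$ and all $t$, and that $\tilde F(U_{t+1})=\tilde F(U_t)$ implies $U_{t+1}=U_t$. Then $U_t$ converges.*

**Lemma C.3 (Leading eigenpairs).** *Suppose Assumption 2 holds and $D^2/d\to\infty$. Let $\mu_1\ge\dots\ge\mu_{K-1}$ be the largest eigenvalues of $N$, with eigenvectors $u_l$ orthonormal for $\langle\cdot,\cdot\rangle$. Let $\omega(\sigma)=1/\log^2(2+1/\sigma)$, with $\omega(0)=0$. With probability tending to one, $\mu_l=1/K+o(1)$, the projector $P$ is within $o(1)$ of the projector onto $\{Zy:y\perp\mathbf 1\}$, and:*

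*(i) $\mu_1-\mu_{K-1}\le C/\log^2n$;*

*(ii) for every $y\in\mathbb R^n$ and $u\in\{\mathbf 1,u_1,\dots,u_{K-1}\}$, the vector with entries $u_i\min\{1,|y_i|\}$ has norm at most $C\omega(\|y\|)$.*

*Proof.* The first two claims follow from $\|E\|\le\varepsilon\to0$ by the Weyl and Davis–Kahan inequalities.

In this model $E-E_0$ is a multiple of the identity of size $O(1/n)$. So we may replace $N$ by $\bar N+E_0$ when proving (i) and (ii). Each leading eigenpair $(\mu,u)$ then satisfies
$$
u=\sum_{j\ge0}\mu^{-j-1}E_0^jZW_nv,\qquad v=Z^\top u/n,\quad |v|\le C. \tag{C.1}
$$
The terms with $j>J$ have total norm at most $C2^{-J}$.

We estimate powers of $E_0$ by expanding them over walks. A product of centered edge variables has mean zero if some edge occurs exactly once. Otherwise its mean is at most $p^e$ in absolute value, where $e$ is the number of distinct edges. A connected graph with $e$ edges has at most $e+1$ vertices. Finally, $m$ positions have at most $m^m$ patterns of coincidences. Let $\chi_r$ denote column $r$ of $Z$.

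**Item (ii).** The moment $\mathbb E(E_0^j\chi_r)_i^4$ is a sum over four walks from $i$, and contributing terms have $e\le2j$. So it is at most $(4j+1)^{4j+1}(d/D^2)^{2j}$. By Markov's inequality and a union bound, with probability tending to one,
$$
\frac1n\sum_i(E_0^j\chi_r)_i^4\le(4j+1)^{4j+1}\quad\text{for all }j\ge1\text{ and all }r.
$$
Thus, for every $J\ge2$, the terms with $j\le J$ in (C.1) have total normalized $L^4$ norm at most $e^{CJ\log J}$.

If $\|y\|=\sigma$, the vector $\min\{1,|y|\}$ has normalized $L^4$ norm at most $\sqrt\sigma$. By Hölder's inequality, the norm in (ii) is at most
$$
e^{CJ\log J}\sqrt\sigma+C2^{-J}.
$$
For small $\sigma$, take $J=\lceil2\log_2\log(1/\sigma)\rceil$. For $\sigma$ bounded below, and for $u=\mathbf 1$, the claim is immediate.

**Item (i).** Let $J=\lceil2\log_2\log n\rceil$ and $O_j=Z^\top E_0^jZ/n$. We show that there are deterministic numbers $a_j,b_j$ such that, with probability tending to one,
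$$
O_j=a_jI+b_j\mathbf 1\mathbf 1^\top+O(n^{-1/4})\quad\text{for all }j\le J. \tag{C.2}
$$
For $j=0$, take $a_0=1/K$ and $b_0=0$.

Let $j\ge1$. A pair of walks contributes to the variance of an entry of $O_j$ only if the walks share an edge and every edge occurs at least twice in total. Their union is then connected with $e\le j$, and the covariance is at most $2p^e$ in absolute value. So the variance is at most
$$
2(2j+2)^{2j+2}(d/D^2)^j/n\le n^{-1+o(1)}.
$$

For the mean, group the walks by their pattern and by the communities of their distinct vertices. The absolute values of all contributions sum to at most $(j+1)^{j+1}=n^{o(1)}$. A group with $m$ distinct vertices contains $(n/K)^m(1+O(jn^{-1/3}))$ walks. Replacing this count by $(n/K)^m$ changes $\mathbb EO_j$ by at most $n^{-1/3+o(1)}$. The resulting matrix is invariant under permutations of the communities, so it has the form $a_jI+b_j\mathbf 1\mathbf 1^\top$. Chebyshev's inequality now gives (C.2).

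Multiply (C.1) by $Z^\top/n$, and apply the projector $\Pi$ onto $\mathbf 1^\perp\subset\mathbb R^K$. Since $\Pi W_n=\Pi$,
$$
\Pi v=a(\mu)\,\Pi v+O(\log^{-2}n),\qquad a(\mu):=\sum_{j\le J}a_j\mu^{-j-1}.
$$
The vector $u$ is within $o(1)$ of $\{Zy:y\perp\mathbf 1\}$, so $|\Pi v|\ge c$. Therefore $a(\mu_l)=1+O(\log^{-2}n)$ for every $l$.

Finally, (C.2) gives $|a_j|\le\varepsilon^j+O(n^{-1/4})$ for $j\ge1$. Hence $a'(\mu)=-K+o(1)$ on $[\mu_{K-1},\mu_1]$, and (i) follows from the mean value theorem. ∎
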